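\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wn}[1]{\left\|#1\right\|_{\star}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Computing High-dimensional Confidence Sets\\ for Log-concave Mixtures with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

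\begin{abstract}
We study the problem of learning a set of small volume that covers a $\delta$ fraction of a distribution $\cD$ over $\R^d$. Gao, Shan, Srinivas and Vijayaraghavan gave efficient algorithms that compete with balls and ellipsoids. We ask when one can compete with \emph{all} Borel sets.

Suppose that $\cD$ is a mixture of log-concave components and arbitrary outliers, and that each component has weight at least $1/\mathrm{poly}(d)$ and a covariance matrix of bounded condition number. The components may have unrelated shapes and may overlap, and the outliers may form almost all of the data. For every fixed $\eps>0$ and fixed coverage slack, and all large $d$, we give a polynomial time algorithm whose output is within a factor $1+\eps$, in $\vol^{1/d}$, of the smallest Borel set that obtains the required coverage from the components. The same holds for condition numbers up to $e^{\sqrt d}$ when the weights are at least $d^{-1/10}$.

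The main step neither clusters the data nor estimates any component. It observes a sample through Brownian noise and erases two directions at each instant, chosen so that the remaining process has nearly Gaussian moments under $\cD$. We prove that the erased directions then nearly contain the Bayes denoiser of every suitably scaled log-concave component at once.
\end{abstract}

\section{Introduction}

We consider the problem of finding a smallest region that holds a prescribed share of a distribution. Given samples from $\cD$ over $\R^d$ and a coverage level $\delta$, the goal is to solve
\begin{equation}\label{eq:problem}
\min\ \vol(S)\quad\text{s.t.}\quad S\subseteq\R^d\text{ Borel},\quad \cD(S)\ge\delta .
\end{equation}
This problem underlies level set estimation, anomaly detection and conformal prediction \cite{Pol97,SN06}. Two approaches to it have provable guarantees.

\paragraph{Plugging in a density estimate.} The solution of \eqref{eq:problem} is a level set of the density, so one can threshold a density estimate \cite{RV09}. This competes with all sets, but the known guarantees need a number of samples exponential in $d$. Log-concavity does not prevent this when the density is estimated in Hellinger distance \cite{KS16}.

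\paragraph{Restricting the competing sets.} Gao, Shan, Srinivas and Vijayaraghavan \cite{GSSVa} call an algorithm $\Gamma$-competitive with a class $\mathcal C$ if its output has coverage $\delta$, and its $\vol^{1/d}$ is at most $\Gamma$ times that of every set in $\mathcal C$ with coverage $\delta+\gamma$. For arbitrary $\cD$ and constant $\delta,\gamma$, they obtain $\Gamma=1+d^{-1/2+o(1)}$ against Euclidean balls. However, the best set in the class can be far from solving \eqref{eq:problem}. Already for the uniform distribution on a cube, the best ball loses a factor $\sqrt{\pi e/6}-o(1)\approx1.19$ in $\vol^{1/d}$.

\paragraph{Competing with all sets.} We keep the measure of quality from \cite{GSSVa} and drop the class $\mathcal C$. Some assumption is then necessary, because no finite sample distinguishes a density from a distribution on very many atoms. We let the competing set be arbitrary, but count only the mass that it collects from log-concave components of $\cD$.

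\begin{tcolorbox}
\textbf{Admissible components.} Fix an integer $r\ge1$ and a number $\beta\ge1$. A distribution $\mu$ with a log-concave density is a \emph{component of $\cD$ of weight $\pi$} if $\cD\ge\pi\mu$ as measures. Its \emph{condition number} is the ratio of the extreme eigenvalues of $\Cov(\mu)$. The component is \emph{admissible} if
\begin{enumerate}[(a)]
\item $\pi\ge d^{-r}$ and the condition number is at most $\beta$, or
\item $\pi\ge d^{-1/10}$ and the condition number is at most $e^{\sqrt d}$.
\end{enumerate}
\end{tcolorbox}

A component can be, for example, the uniform distribution on an unknown convex body. We assume nothing about the locations, scales, smoothness or separation of the components, and nothing about the rest of $\cD$.

\subsection{Our Results}

Algorithms receive i.i.d.\ samples and the parameters $\eps,\gamma,\beta,r,\delta$. We count operations on real numbers, including Gaussian sampling and eigenvector computations. The output set is given by a membership test with the same running time bound.

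\begin{theorem}[Confidence sets competitive with all Borel sets]\label{thm:main}
Fix $\eps,\gamma\in(0,1/2)$, $\beta$ and $r$, and let $d$ be sufficiently large. There is an algorithm with sample size and running time $d^{\,r\cdot\mathrm{poly}(\beta/(\eps\gamma))}$ and the following guarantee. Let $\cD$ be any distribution over $\R^d$ and $\delta\in(0,1)$. Let $\nu=\sum_j\pi_j\mu_j$ be any nonempty sum of admissible components, with weights $\pi_j$, such that $\cD\ge\nu$. With probability $1-e^{-\Omega(d)}$, the output $S$ satisfies $\cD(S)\ge\delta$ and
\[
\vol(S)^{1/d}\le(1+\eps)\cdot\inf\left\{\vol(C)^{1/d}:\ C\text{ Borel},\ \nu(C)\ge\delta+\gamma\,\nu(\R^d)\right\}.
\]
\end{theorem}

The running time is polynomial in the number of components of type (a) and in the inverse of their weights. Without outliers, we get an approximation scheme for \eqref{eq:problem} itself, with constant slack in coverage.

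\begin{corollary}[Mixtures]\label{cor:mix}
Fix $\eps,\gamma,\beta,r$ and let $d$ be sufficiently large. Let $\cD$ be a mixture, with any weights, of at most $d^r$ log-concave densities of condition number at most $\beta$, or of at most $d^{1/11}$ log-concave densities of condition number at most $e^{\sqrt d}$. In polynomial time we can find, with high probability, a set $S$ with $\cD(S)\ge\delta$ such that $\vol(S)^{1/d}\le(1+\eps)\vol(C)^{1/d}$ for every Borel set $C$ with $\cD(C)\ge\delta+\gamma$.
\end{corollary}

Both statements follow from a result on list-decodable density estimation. One function, learned from $\cD$, nearly dominates the density of each admissible component.

\begin{theorem}[One density for all components]\label{thm:density}
With the parameters and running time of Theorem~\ref{thm:main}, and for any $\cD$, we can learn and evaluate a function $q:\R^d\to[0,\infty)$ with the following property. For each fixed admissible component $\mu$ of $\cD$, with density $f$, we have with probability $1-e^{-\Omega(d)}$ that
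\[
\int q\le1\qquad\text{and}\qquad\mu\{x:q(x)\ge e^{-\eps d}f(x)\}\ge1-\gamma .
\]
\end{theorem}

\paragraph{Scope of the guarantees.} Some loss in volume is unavoidable. By a theorem of Eldan \cite{Eld11}, polynomially many uniform samples from a convex body do not determine its volume within a factor $e^{d^{c}}$. Our exponents are large, and the algorithm is not meant to be practical. We do not know whether the restrictions on the condition number can be removed. The results are incomparable with those of \cite{GSSVa}, which assume nothing about the covered points, and they do not address the question asked there about a constant volume ratio against balls.

\subsection{Application to Conformal Prediction}

The function $q$ can serve as a conformity score. Coverage then needs no structural assumption.

\begin{corollary}[Conformal prediction]\label{cor:conformal}
With the parameters, sample size and running time of Theorem~\ref{thm:main}, there is a conformal predictor whose set contains the test point with probability at least $\delta$ whenever the data are exchangeable. When the data are i.i.d.\ from $\cD\ge\nu$ as in that theorem, the set satisfies the same volume bound with high probability.
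\end{corollary}

\subsection{Prior and Related Algorithmic Approaches}

\paragraph{Confidence sets for arbitrary distributions.} The closest work is \cite{GSSVa}. We take from it the formulation, the use of sample pairs to guess a location and a scale, and the idea that a few bad directions can be given up at little cost in volume. Its sequel \cite{GSSVb} competes with ellipsoids of bounded condition number, and more coarsely with convex sets. It outputs an ellipsoid, so it is limited by how well an ellipsoid can fit the data.

\paragraph{List-decodable estimation.} Learning from a minority of inliers has been studied for means \cite{CSV17,DKS18} and covariances \cite{IK22,DKLPP23}. Two moments do not determine a log-concave distribution at the accuracy we need, as the cube shows. For components of type (b) we adapt the quadratic multifilter of \cite{DKLPP23} as a preprocessing step.

\paragraph{Learning mixtures.} For Gaussian mixtures one can achieve small total variation error, which is much finer than our error of $\eps d$ in log-density. For general covariances, the algorithms of \cite{CKS24,PSD26} have an exponent that is polynomial in the number of components. Mixtures of separated translates of one Poincar\'e distribution can be clustered efficiently \cite{LL22}. General log-concave components need not even be identifiable \cite{BX26}.

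\paragraph{Techniques.} We use stochastic localization \cite{Eld13} and Guan's bound \cite{Guan24}, which was the key input to the solution of the slicing problem \cite{KL24}. Our training rule is an instance of Blackwell's approachability strategy \cite{Bla56}. We turn denoisers into a density with the variational bound used for diffusion models \cite{SWMG15}. Other borrowed ideas are credited where they appear.

\section{Technical Overview}

Observe a sample $X$ through the process $\theta_t=tX+Z_t$, where $Z_t$ is a Brownian motion. For a component $\mu$, knowing the denoiser $m_t=\E_\mu[X\mid\theta_t]$ up to a small multiple of $\sqrt d$ is enough to build the density in Theorem~\ref{thm:density}. It even suffices to know a plane that nearly contains $m_t$. Least squares regression on $\cD$ aims at the wrong target, since the denoiser of $\cD$ can be very complicated and $\mu$ contributes almost nothing to the loss.

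\paragraph{Erasing two directions.} At each instant we discard the increment of $\theta_t$ in two directions and substitute fresh noise. Call the resulting process $W$. One direction is a recent value of $\theta$. The other is the gradient of a polynomial that records how far the moments of $W$ have moved from Gaussian moments. Erasing it makes each change in the moments orthogonal to the accumulated error. So $W$ has nearly Gaussian moments, up to a large constant degree, whatever $\cD$ is (Section~\ref{sec:train}).

\paragraph{Passing to a light component.} The polynomials in our analysis have standard deviation $O(d^{3/4})$, and we need their expectations only up to $o(d)$. Because of this gap, a constant number of Gaussian moments under $\cD$ controls these expectations under any component of weight $d^{-r}$. The core analysis uses the weight nowhere else.

\paragraph{Why the erased plane nearly contains the denoiser.} Under $\mu$, the process $W$ is a Brownian motion plus a drift $u_t$, the part of $m_t$ that was not erased. By log-concavity, $\theta_t/t-m_t$ is nearly a Lipschitz function of this Brownian motion, so it is close to a polynomial $P$ of it. If the drift has been small so far, then $P$ takes nearly the same value on $W$. Gaussian moments force the next increment of $W$ to be nearly orthogonal to $P(W)$, and so the next drift is small too. The algorithm never computes $P$.

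There are two difficulties (Section~\ref{sec:drift}). First, $P$ is not Lipschitz, and $W$ could lie where $P$ behaves badly. We exclude this with a polynomial certificate for the norm of $\nabla P$. Second, errors accumulate in time. An energy estimate shows that, in an averaged sense, an error made at time $\tau$ is amplified by at most $\tau^{-1/3}$. Guan's bound shows that it starts at size $\tau^{1/2}$.

\section{Preliminaries}

The letters $C,c$ denote universal constants. The symbols $O,\Omega,o$ refer to $d\to\infty$ with $\eps,\gamma,\beta,r$ fixed, uniformly over distributions. In the expressions $d^{O(K)}$ and $\tau^{-O(1)}$ the implied constants are universal. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Ent$ for differential entropy, and
\[
\|Y\|=\left(\E|Y|^2/d\right)^{1/2}.
\]
The symbols $\E_0$, $\Var_0$ and $\|\cdot\|_0$ mean that all variables are independent standard Gaussians.

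We use the following facts about a log-concave random vector $X$ in $\R^d$.
\begin{enumerate}
\item[(F1)] A polynomial $Q$ of degree $k$ satisfies $(\E|Q(X)|^p)^{1/p}\le(Cp)^k\,\E|Q(X)|$ for $p\ge1$ \cite{Bou91,CW01}. In particular, $|X|>t(\E|X|^2)^{1/2}$ has probability at most $Ce^{-ct}$.
\item[(F2)] $\Var\varphi(X)\le C\log d\cdot\|\Cov X\|_\op\cdot\E|\nabla\varphi(X)|^2$ for smooth $\varphi$ \cite{Kla23}.
\item[(F3)] Let $\theta_t=tX+Z_t$. The mean of $X$ given $(\theta_s)_{s\le t}$ is a smooth function $m_t=m(t,\theta_t)$. Its Jacobian in $\theta$ is the conditional covariance $A_t$, and $0\prec A_t\preceq I/t$ for every $\theta$. The process $V_t=\theta_t-\int_0^tm_s\,ds$ is a Brownian motion in the filtration of $\theta$, and $dm_t=A_t\,dV_t$ (see \cite{Eld13,KL24}). With $M(t)=\|X-m_t\|^2$ we have $\|m_t-m_s\|^2=M(s)-M(t)$ for $s\le t$. By \cite{GSV05}, for a standard Gaussian $Z$,
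\begin{equation}\label{eq:immse}
\frac d2\int_0^TM(t)\,dt=I(X;\theta_T)=\Ent\big(X+Z/\sqrt T\big)-\frac d2\log\frac{2\pi e}T .
\end{equation}
\item[(F4)] If $X$ is isotropic, then $\E\tr A_t^2\le Cd$ for all $t>0$ \cite[Lemma 2.1]{Guan24}; see also \cite[Lemma 2.3]{KL24}.
\end{enumerate}

In Section~\ref{sec:position} we bring each admissible component into the following position by an affine map.

\begin{definition}[Regular position]
Let $B\ge2$. A log-concave $\mu$ with covariance eigenvalues $\lambda_1,\dots,\lambda_d$ is \emph{$B$-regular} if
\[
\E_\mu|X|^2\le d,\qquad\sum_{\lambda_i>1}\lambda_i\le\frac d{\log d},\qquad\sum_{\lambda_i<1/B}\log\frac1{\lambda_i}\le\frac d{\log d}.
\]
\end{definition}

\begin{lemma}[The denoiser starts slowly]\label{lem:slow}
If $\mu$ is $B$-regular, then $M(0)-M(t)\le Ct+2/\log d$.
\end{lemma}

\begin{proof}
Let $X'$ be the projection of $X-\E X$ onto the eigenspaces with $\lambda_i\le1$. Write $X'=\Sigma^{1/2}\widetilde X$ with $\widetilde X$ isotropic and $\Sigma\preceq I$. Let $M_1$ be the analogue of $M$ for $X'$, still normalized by $d$. The observation $tX'+Z_t$ can be simulated from $t\widetilde X+Z_t$, by multiplying by $\Sigma^{1/2}$ and adding noise. So the variance of the denoiser of $X'$ is at most that of the denoiser of $\widetilde X$, which is at most $Ctd$ by (F3) and (F4). Hence $M_1(t)\ge M(0)-1/\log d-Ct$. By monotonicity of $M$, \eqref{eq:immse} and data processing,
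\[
tM(0)+tM(t)\ge\int_0^{2t}M\ge\int_0^{2t}M_1\ge2t\Big(M(0)-\frac1{\log d}\Big)-2Ct^2.\qedhere
\]
\end{proof}

\section{Making the Observations Look Gaussian}\label{sec:train}

Fix integers $T\ge1$ and $1/\tau\ge T$, with $\tau$ below a small universal constant. We divide $[0,T]$ at three scales.
\begin{itemize}
\item There are $L=T/\tau\le\tau^{-2}$ \emph{stages} $[t_{i-1},t_i)$, where $t_i=i\tau$.
\item Each stage consists of $n=4\tau^{-8}$ equal \emph{blocks}.
\item The blocks are divided into equal \emph{steps}, $N$ in total.
\end{itemize}
Put $K=r\tau^{-C_1}$ and $N=Ln\,d^{C_2K}$, for large universal integers $C_1,C_2$.

The \emph{block variables} $w=(w_1,\dots,w_{Ln})$ of a path $W$ are its increments over the blocks, multiplied by $\sqrt{n/\tau}$. Let $h(w)$ be the vector of all orthonormal Hermite polynomials in $w$ of degrees $1,\dots,K$. Let $h_t$ be the expectation of $h(w)$ when $W$ is continued after time $t$ by an independent Brownian motion. Within a block, $h_t$ is an explicit polynomial in $t$, the completed block variables and the increment so far in the current block. Let $D_t$ be its Jacobian in this last increment. Then $h_0=0$ and $h_T=h(w)$. Since $h_t$ solves the backward heat equation, It\^o's formula gives $dh_t=D_t\,dW_t$ whenever $W$ has the quadratic variation of Brownian motion.

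\begin{tcolorbox}
\begin{center}\textbf{Algorithm} \textsc{Erase}\end{center}
\textbf{Input:} $x\in\R^d$, vectors $a_0,\dots,a_{N-1}$, independent Brownian motions $Z,G$.
\begin{enumerate}
\item Set $\theta_t=tx+Z_t$ and $W_0=0$.
\item Suppose that step $j$ starts at time $s$ and lies in stage $i$. During this step let $\Lambda_t$ be the orthogonal projection onto $\{\theta_{t_{i-1}},\,D_s^\top a_j\}^\perp$, and let
\[
dW_t=\Lambda_t\,d\theta_t+(I-\Lambda_t)\,dG_t .
\]
\end{enumerate}
\begin{center}\textbf{Algorithm} \textsc{Train}\end{center}
Set $a_0=0$. For $j=0,\dots,N-1$:
\begin{enumerate}
\item Draw a fresh $X\sim\cD$, and replace it by $0$ if $|X|>d$.
\item Run \textsc{Erase} on $X$, with fresh noise, up to the start $s$ of step $j$.
\item Set $a_{j+1}=a_j+\frac TN D_s\Lambda_sX$.
\end{enumerate}
\end{tcolorbox}

Only the values of the paths at the ends of steps are needed, so both algorithms take time $d^{O(K)}$. Let $\cD'$ be the law of $X$ after the replacement in step 1 of \textsc{Train}. We say that training \emph{succeeds} if $|\E\,h(w)|\le1$ for a fresh run of \textsc{Erase} on $X\sim\cD'$.

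\begin{lemma}[Training gives nearly Gaussian moments]\label{lem:train}
For every $\cD$, training succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
For any vectors $a_j$ and any $|x|\le d$, the path $W$ is a Brownian motion plus $\int\Lambda_tx\,dt$. Therefore $\E|D_t|^2\le d^{O(K)}$, and $\E|D_t-D_s|^2\le d^{O(K)}/N$ for $s,t$ in the same step. Also
\begin{equation}\label{eq:ito}
\E\,h(w)=\int_0^T\E[D_t\Lambda_tX]\,dt .
\end{equation}
Let $\xi_j=a_{j+1}-a_j$. By the choice of $\Lambda_s$, we have $\langle a_j,\xi_j\rangle=\frac TN\langle D_s^\top a_j,\Lambda_sX\rangle=0$. Hence
\[
\E|a_N|^2=\sum_j\E|\xi_j|^2\le d^{O(K)}/N .
\]
Let $\bar\xi_j$ be the expectation of $\xi_j$ given the earlier training runs. By orthogonality of martingale differences, $\E|a_N-\sum_j\bar\xi_j|^2\le d^{O(K)}/N$. Up to step $j$, \textsc{Erase} uses only $a_0,\dots,a_j$. So $\sum_j\bar\xi_j$ is the left Riemann sum of \eqref{eq:ito} for the trained vectors, and it is within $d^{O(K)}/\sqrt N$ of the integral. Markov's inequality completes the proof.
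\end{proof}

\emph{From here to the end of Section~\ref{sec:density} we fix the outcome of a successful training, and a $B$-regular $\mu$ with $\cD\ge d^{-r}\mu$. Unless stated otherwise, \textsc{Erase} is run on $X\sim\mu$.}

\begin{lemma}[Concentrated polynomials transfer to the component]\label{lem:transfer}
Let $R(y,g)$ be a polynomial of degree at most $K/(8r)$ with $\Var_0R=O(d^{3/2})$. If $g$ is a standard Gaussian vector independent of $w$, then $\E R(w,g)=\E_0R+o(d)$.
\end{lemma}

\begin{proof}
Put $\bar R(y)=\E_gR(y,g)-\E_0R$, so that $\E_0\bar R^2=O(d^{3/2})$. Expand $\bar R^{8r}$ in Hermite polynomials. Successful training, Cauchy--Schwarz and (F1) give
\[
\E_{\cD'}\bar R(w)^{8r}\le2\big(\E_0\bar R^{16r}\big)^{1/2}=O(d^{6r}).
\]
On the ball $|x|\le d$ we have $\mu\le d^r\cD'$. Therefore
\[
\E_\mu\big[|\bar R(w)|\,\mathbf 1_{|X|\le d}\big]\le\big(d^r\cdot O(d^{6r})\big)^{1/(8r)}=O(d^{7/8}).
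\]
By (F1), the event $|X|>d$ has probability at most $Ce^{-c\sqrt d}$, and $\E_\mu\bar R(w)^2$ is at most polynomial in $d$. So this event contributes $o(1)$.
\end{proof}

\section{The Erased Plane Nearly Contains the Denoiser}\label{sec:drift}

Let $u_t=\Lambda_tm_t$, where $m_t$ is the denoiser of $\mu$. This section proves our main technical result.

\begin{theorem}[The remaining drift is small]\label{thm:drift}
For large $d$, $\int_0^T\|u_t\|^2\,dt\le C\,T^{4/3}\tau^{1/6}$.
\end{theorem}

Let $\cF_t$ be generated by $\theta$ and $G$ up to time $t$. Then $\Lambda_t$ is adapted, and
\begin{equation}\label{eq:decomp}
W_t=\widetilde V_t+\int_0^tu_s\,ds,\qquad d\widetilde V_t=\Lambda_t\,dV_t+(I-\Lambda_t)\,dG_t .
\end{equation}
By L\'evy's criterion, $\widetilde V$ is an $\cF_t$-Brownian motion. Since $I-\Lambda_t$ has rank at most two, $\E|V_t-\widetilde V_t|^2\le4t$. Let $b$ be the block variables of $\widetilde V$. They are standard Gaussians, and $b_{\ge\ell}$ is independent of $(w_{<\ell},b_{<\ell})$. Define nonnegative numbers $\bar u_i,e_i$ by
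\[
\bar u_i^2=\frac1\tau\int_{t_{i-1}}^{t_i}\|u_t\|^2dt\le1,\qquad e_i^2=M(t_{i-1})-M(t_i).
\]
Lemma~\ref{lem:slow} and Cauchy--Schwarz give $e_1+\dots+e_i\le Ci\sqrt\tau$. Summation by parts yields
\begin{equation}\label{eq:e}
\sum_{j\le L}j^{-4/3}e_j\le C\sqrt\tau .
\end{equation}

\subsection{A Lipschitz Model of the Denoiser}

Let $\psi_i(x)=x-m(t_i,t_ix)$. For $z=(z_1,\dots,z_L)\in(\R^d)^L$, define
\[
x_1=m_0+\frac{z_1}{\sqrt\tau},\qquad x_{i+1}=x_i-\frac{\psi_i(x_i)}{i+1}+\frac{z_{i+1}}{(i+1)\sqrt\tau},\qquad F_i(z)=\kappa_i\psi_i(x_i),\qquad\kappa_i=\frac{\sqrt{2i+1}}{i+1}.
\]
Put $F=(F_1,\dots,F_{L-1})$, and note that $F_i$ depends only on $z_1,\dots,z_i$. We also regard $F$ as a function of block variables $y$, through $z_j=n^{-1/2}\sum_{\ell\in j}y_\ell$. Here $\ell\in j$ means that block $\ell$ lies in stage $j$.

Let $z_i^*=(\theta_{t_i}-\theta_{t_{i-1}}-\tau m_{t_{i-1}})/\sqrt\tau$. With this input, induction gives $x_i=\theta_{t_i}/t_i$, so
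\begin{equation}\label{eq:true}
F_i(z^*)=\kappa_i\,(\theta_{t_i}/t_i-m_{t_i}).
\end{equation}
For random $Y=(Y_1,\dots,Y_{L-1})$ we use the weighted norm $\wn Y=\sum_i(i+1)^{-4/3}\kappa_i^{-1}\|Y_i\|$. By convexity,
\[
\sum_{i\ge j}\frac{(i+1)^{-8/3}}{\kappa_i^2}\le\frac12\sum_{i\ge j}\Big(i+\frac12\Big)^{-5/3}\le\frac12\int_j^\infty s^{-5/3}ds=\frac34j^{-2/3}.
\]
So Cauchy--Schwarz gives
\begin{equation}\label{eq:weights}
\wn Y\le\tfrac{\sqrt3}2\,j^{-1/3}\,\|Y\|\qquad\text{if }Y_i=0\text{ for all }i<j .
\end{equation}
It will be essential that $\sqrt3/2<1$.

\begin{lemma}[Energy estimate]\label{lem:energy}
$F$ is $c_j$-Lipschitz in $z_j$, where $c_j=1/(j\sqrt\tau)$. Moreover, $\wn{F(z^*)-F(b)}\le C\sqrt\tau$ and $\|F\|_0=O(1)$.
\end{lemma}

\begin{proof}
Change $z_j$ by a vector $v$, and let $p_i$ and $p_i'$ be the resulting changes in $x_i$ and $\psi_i(x_i)$. Then $|p_j|=c_j|v|$. By (F3), the Jacobian of $\psi_i$ is symmetric and lies between $0$ and $I$, so $\langle p_i,p_i'\rangle\ge|p_i'|^2$. For $i\ge j$, therefore,
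\[
|p_{i+1}|^2=\Big|p_i-\frac{p_i'}{i+1}\Big|^2\le|p_i|^2-\kappa_i^2|p_i'|^2 .
\]
Summing over $i$ proves the first claim.

Next, $\sqrt\tau z_j^*=V_{t_j}-V_{t_{j-1}}+\int_{t_{j-1}}^{t_j}(m_t-m_{t_{j-1}})\,dt$. Hence $\|z_j^*-n^{-1/2}\sum_{\ell\in j}b_\ell\|\le\sqrt\tau e_j+o(1)$. We change one stage at a time and apply \eqref{eq:weights} and \eqref{eq:e} to get the second claim. The third follows from the second, since $\|\theta_t/t-m_t\|\le\|\theta_t/t-X\|=t^{-1/2}$.
\end{proof}

\subsection{Tools for Polynomials}

In this subsection, functions depend on $O(1)$ blocks of $d$ variables, matrices have $O(d)$ columns, and polynomials have degree $O(1)$. Let $\Pi_k$ be the projection onto Hermite degree $k$, and let $U_\rho=\sum_k\rho^k\Pi_k$. For $\rho\in(-1,1)$ we have $U_\rho\varphi(y)=\E_g\varphi(\rho y+\sqrt{1-\rho^2}\,g)$. For a matrix function $J$, let $[J]_p=(\E_0\tr(J^*J)^{p/2})^{1/p}$.

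A \emph{block component} of a function is its projection onto prescribed Hermite degrees in the individual blocks. A \emph{Hermite part} is a linear combination of $O(1)$ block components with coefficients $O(1)$. A matrix polynomial $J$ is \emph{tame} if $\E_0\|J\|_\op^p=O(d^\eta)$ for all fixed $p,\eta>0$. A vector or matrix polynomial $Q$ is \emph{flat} if $\|Q\|_0=O(1)$ and its Jacobian is tame, where the values of $Q$ are treated as vectors.

The first part of the next lemma is a known interpolation argument; compare \cite{Pis82,MN14}.

\begin{lemma}[Lipschitz functions give concentrated polynomials]\label{lem:flat}
\leavevmode
\begin{enumerate}[(i)]
\item For $p\ge2$ and $|\mathrm{Im}\,\alpha|\le\pi/(2p)$, we have $[U_{\tanh\alpha}J]_p\le[J]_p$.
\item If $\sup\|J\|_\op=O(1)$, the Hermite parts of $J$ are tame. If $\varphi$ is $O(1)$-Lipschitz and $\|\varphi\|_0=O(1)$, the Hermite parts of $\varphi$ are flat.
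\item If $Q$ is flat, then $\Var_0|Q|^2=O(d^{3/2})$. If $S$ is tame and flat, has $d$ columns and does not involve $y_\ell$, then $\Var_0|Sy_\ell|^2=O(d^{3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For real $\alpha$ the operator is an average, so it does not increase $\sup\|J\|_\op$. For $|\mathrm{Im}\,\alpha|\le\pi/4$ we have $|\tanh\alpha|\le1$, so it does not increase $[J]_2$. The norms $[\cdot]_p$ form a complex interpolation scale \cite{PX03}, and Stein's interpolation theorem gives the claim.

(ii) By (i), $U_\rho$ is a contraction for $[\cdot]_p$ for all $\rho$ in a complex disc around $0$ whose radius depends only on $p$. Cauchy's formula bounds $\Pi_k$ in terms of $p$ and $k$. Apply this in each block separately. A Hermite part $J'$ of $J$ then has $[J']_p=O([J]_p)=O(d^{1/p})$ for every fixed $p$, so it is tame. The derivative in one block of a block component of $\varphi$ is a block component of the corresponding derivative of $\varphi$. This gives the second statement.

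(iii) By the Gaussian Poincar\'e inequality, $\Var_0|Q|^2\le4\E_0\|\nabla Q\|_\op^2|Q|^2$. By Cauchy--Schwarz and (F1), this is $O(d^{1+\eta})$ for every $\eta>0$. Finally, $\Var_0|Sy_\ell|^2=\Var_0|S|^2+2\E_0|S^\top S|^2$, and $|S^\top S|^2\le d\|S\|_\op^4$.
\end{proof}

\begin{lemma}[A polynomial certificate for a contraction]\label{lem:cert}
Let $\bar J$ be a matrix function of at most $Ln$ blocks, with $d$ columns and $\sup\|\bar J\|_\op\le1/1.1$, that is $2\tau^{-3}$-Lipschitz in Frobenius norm. Let $J$ be a Hermite truncation of $\bar J$, of degree at most $\tau^{-3}$, with $\|J-\bar J\|_0\le\tau^7$. Then there is a tame and flat matrix polynomial $S$ in the same variables, of degree $\tau^{-O(1)}$, such that
\[
\|S\|_0\le C\tau^7\qquad\text{and}\qquad|J(y)v|\le|v|+|S(y)v|\quad\text{for all }y,v.
\]
\end{lemma}

\begin{proof}
Let $H$ be the matrix obtained by stacking $\bar J$ on top of $(I-\bar J^\top\bar J)^{1/2}$, so that $H^\top H=I$. The power series of the square root shows that $H$ is $C\tau^{-3}$-Lipschitz in Frobenius norm. For $\rho\in(0,1)$ we have $\|H-U_\rho H\|_\op\le2$, and hence
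\[
[H-U_\rho H]_4^4\le4[H-U_\rho H]_2^2\le4(1-\rho)\,\E_0|\nabla H|^2\le C(1-\rho)\tau^{-6}Lnd .
\]
Choose $1-\rho=\tau^{O(1)}$ so that $[H-U_\rho H]_4\le\tau^7d^{1/4}$.

Next we approximate $U_\rho H$ by a polynomial. For complex $|s|<1$, put $\rho(s)=\tanh(\frac12\operatorname{artanh}s)$ and expand $U_{\rho(s)}=\sum_ks^kE_k$. Since $\rho(0)=0$, each $E_k$ is a real linear combination of $\Pi_0,\dots,\Pi_k$. Since $|\mathrm{Im}\,\frac12\operatorname{artanh}s|<\pi/8$, Lemma~\ref{lem:flat}(i) and Cauchy's estimate give $[E_kH]_4\le[H]_4=d^{1/4}$. We have $\rho=\rho(s_0)$ for
\[
s_0=\frac{2\rho}{1+\rho^2}\le1-\frac{(1-\rho)^2}2 .
\]
So a truncation $H'$ of $\sum_ks_0^kE_kH$ after $\tau^{-O(1)}$ terms satisfies $[H'-H]_4\le2\tau^7d^{1/4}$.

Let $J'$ be the top part of $H'$, and put $S_1=H'^\top H'-I$ and $S_2=J-J'$. H\"older's inequality gives $\|S_1\|_0,\|S_2\|_0\le C\tau^7$. Also
\[
|Jv|\le|H'v|+|S_2v|=\big(|v|^2+\langle v,S_1v\rangle\big)^{1/2}+|S_2v|\le|v|+|S_1v|+|S_2v| .
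\]
Let $S$ be $\sqrt2$ times the stack of $S_1$ and $S_2$. By Lemma~\ref{lem:flat}(ii), $H'$ and $J$ are tame and flat. Since $|\partial_vS_1|\le2\|H'\|_\op|\partial_vH'|$ in every direction $v$, the same holds for $S$.
\end{proof}

Let $y$ and $g$ be two sets of block variables. Call $Q(y,g)$ \emph{ordered} if, in each of its Hermite monomials, every block of $y$ that occurs is earlier than every block of $g$ that occurs.

\begin{lemma}[Decoupling ordered polynomials]\label{lem:ordered}
If $Q$ is an ordered vector polynomial of degree at most $k$, then $\|Q(w,b)\|^2\le(k+1)\|Q(w,g)\|^2$, where $g$ is standard Gaussian and independent of $w$.
\end{lemma}

\begin{proof}
Write $Q=\sum_\alpha h_\alpha(g)Q_\alpha(y)$, with orthonormal Hermite monomials $h_\alpha$. Let $\alpha,\alpha'$ have the same positive degree, and let $\ell$ be the later of their two first blocks. Then $Q_\alpha(w)$ and $Q_{\alpha'}(w)$ depend only on $w_{<\ell}$. Integrate $h_\alpha(b)h_{\alpha'}(b)$ over $b_{\ge\ell}$, which is independent of $(w_{<\ell},b_{<\ell})$. The result is zero unless $\alpha$ and $\alpha'$ agree on the blocks from $\ell$ on. One of them is supported on these blocks and their degrees are equal, so in that case $\alpha=\alpha'$ and the result is one.

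Thus the terms of any one degree in $g$ have a sum whose squared norm at $(w,b)$ is the sum of their $\|Q_\alpha(w)\|^2$. This is trivially true in degree zero as well. Now apply Cauchy--Schwarz over the $k+1$ degrees.
\end{proof}

\subsection{Replacing the Brownian Motion by the Erased Process}

Set $\rho=1-\tau^2$, $k=\tau^{-3}$ and $P=\sum_{s\le k}\rho^s\Pi_sF$. Like $F_i$, the polynomial $P_i$ depends only on the first $i$ stages.

\begin{lemma}[The polynomial is stable under the drift]\label{lem:replace}
For large $d$,
\[
\wn{P(w)-F(b)}\le0.96\sum_{j\le L}j^{-4/3}\bar u_j+C\sqrt\tau .
\]
\end{lemma}

\begin{proof}
Every polynomial below has degree $\tau^{-O(1)}$, so the degree condition in Lemma~\ref{lem:transfer} holds when $C_1$ is large. By Lemma~\ref{lem:energy},
\[
\sum_ss\|\Pi_sF\|_0^2=\|\nabla F\|_0^2\le\sum_jc_j^2\le2/\tau .
\]
Hence $\|P(b)-F(b)\|^2\le(1-\rho+1/k)\cdot2/\tau\le4\tau$, and it remains to compare $P(w)$ with $P(b)$.

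For $\ell\in j$, let $\E_\ell$ denote the Gaussian average over $y_\ell$. Split $P$ by its Hermite degree in $y_\ell$:
\[
P=\E_\ell P+n^{-1/2}J_\ell\,y_\ell+R_\ell,\qquad J_\ell=\E_\ell\,\partial_{z_j}P .
\]
Here $R_\ell$ collects the degrees two and higher. Replacing one block at a time, as in Lindeberg's method, gives
\begin{equation}\label{eq:hybrid}
P(w)-P(b)=\sum_\ell n^{-1/2}J_\ell(w_{<\ell},b_{>\ell})\,(w_\ell-b_\ell)+Q^+(w,b)-Q^-(w,b),
\end{equation}
where $Q^+(y,g)=\sum_\ell R_\ell(y_{\le\ell},g_{>\ell})$ and $Q^-(y,g)=\sum_\ell R_\ell(y_{<\ell},g_{\ge\ell})$.

\emph{The remainders.} Both $Q^\pm$ are ordered, and they are flat by Lemma~\ref{lem:flat}(ii). In the $\ell$-th summand, $\ell$ is the last block of $y$ (for $Q^+$) or the first block of $g$ (for $Q^-$) in every monomial. So the summands are orthogonal under $\E_0$. Since $\partial_{y_\ell}^2P=n^{-1}\partial_{z_j}^2P$,
\[
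\|Q^\pm\|_0^2=\sum_\ell\|R_\ell\|_0^2\le\frac12\sum_\ell\|\partial_{y_\ell}^2P\|_0^2=\frac1{2n}\sum_j\|\partial_{z_j}^2P\|_0^2\le\frac k{n\tau}.
\]
Lemmas~\ref{lem:ordered}, \ref{lem:flat}(iii) and \ref{lem:transfer} give $\|Q^\pm(w,b)\|^2\le(k+1)k/(n\tau)+o(1)\le\tau$.

\emph{The linear terms.} Fix $\ell\in j$ and put $\bar J=\E_\ell\,\partial_{z_j}U_\rho F/(1.1c_j)$. We check the hypotheses of Lemma~\ref{lem:cert}. The operator norm of $\bar J$ is at most $1/1.1$. Its truncation at degree $k-1$ is $J_\ell/(1.1c_j)$, with error at most $\rho^k\le\tau^7$. For a bounded vector function $\varphi$, Gaussian integration by parts and Bessel's inequality give $|\nabla U_\rho\varphi|\le(1-\rho^2)^{-1/2}\sup|\varphi|$. Apply this to $\varphi=\partial_vF$ for a unit vector $v$, where $|\varphi|\le\sqrt{2/\tau}$. We get $|\partial_v\bar J|\le\sqrt{2/\tau}/(\tau c_j)\le2\tau^{-3}$.

Let $S$ be the resulting certificate, which does not involve $y_\ell$. Evaluating $J_\ell$ and $S$ at $(w_{<\ell},b_{>\ell})$, we have
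\[
\|J_\ell(w_\ell-b_\ell)\|\le1.1c_j\big(\|w_\ell-b_\ell\|+\|Sw_\ell\|+\|Sb_\ell\|\big).
\]
In each of the last two terms, the blocks of $b$ that occur are independent of the blocks of $w$ that occur. By Lemmas~\ref{lem:flat}(iii) and \ref{lem:transfer}, each term is at most $\|S\|_0+o(1)\le C\tau^7$. Summed over all blocks in \eqref{eq:hybrid}, these terms contribute at most $CL\sqrt n\,\tau^{-1/2}\tau^7\le C\sqrt\tau$.

By \eqref{eq:decomp}, $\sum_{\ell\in j}n^{-1/2}\|w_\ell-b_\ell\|\le\sqrt\tau\,\bar u_j$. The rows of $J_\ell$ belonging to $P_i$ vanish for $i<j$. So by \eqref{eq:weights}, the remaining contribution of stage $j$ to the weighted norm is at most
\[
\tfrac{\sqrt3}2j^{-1/3}\cdot1.1c_j\sqrt\tau\,\bar u_j\le0.96\,j^{-4/3}\bar u_j .
\]
For all other terms we use $\wn Y\le\|Y\|$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:drift}}

\begin{proof}
Let $i\ge1$ and let $t$ lie in stage $i+1$. Then $|u_t|^2=\langle u_t,m_t\rangle$ and $u_t\perp\theta_{t_i}$. By \eqref{eq:true},
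\[
|u_t|^2=\langle u_t,m_t-m_{t_i}\rangle+\kappa_i^{-1}\langle u_t,P_i(w)-F_i(z^*)\rangle-\kappa_i^{-1}\langle u_t,P_i(w)\rangle .
\]
Since $P_i(w)$ is $\cF_{t_i}$-measurable, \eqref{eq:decomp} gives
\[
\int_{t_i}^{t_{i+1}}\E\langle u_t,P_i(w)\rangle\,dt=\E\big\langle W_{t_{i+1}}-W_{t_i},P_i(w)\big\rangle .
\]
The inner product on the right is a polynomial in $w$ with Gaussian mean zero and Gaussian variance $O(d)$. By Lemma~\ref{lem:transfer}, its expectation is $o(d)$. Averaging over the stage and using Cauchy--Schwarz,
\[
\bar u_{i+1}^2\le\bar u_{i+1}\big(e_{i+1}+\kappa_i^{-1}\|P_i(w)-F_i(z^*)\|\big)+o(1).
\]
Hence $\bar u_{i+1}\le e_{i+1}+\kappa_i^{-1}\|P_i(w)-F_i(z^*)\|+o(1)$. In the first stage we write $|u_t|^2=\langle u_t,m_t-m_0\rangle+\langle u_t,m_0\rangle$. The same argument, with the polynomial $\langle W_{t_1},m_0\rangle$, gives $\bar u_1\le e_1+o(1)$.

Let $\mathcal U=\sum_jj^{-4/3}\bar u_j$. By \eqref{eq:e} and Lemmas~\ref{lem:energy} and \ref{lem:replace},
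\[
\mathcal U\le C\sqrt\tau+\wn{P(w)-F(z^*)}\le C\sqrt\tau+0.96\,\mathcal U .
\]
Thus $\mathcal U\le C\sqrt\tau$. Since $\bar u_j\le1$, we conclude that $\tau\sum_j\bar u_j^2\le\tau L^{4/3}\mathcal U\le CT^{4/3}\tau^{1/6}$.
\end{proof}

\section{From Erased Planes to a Density}\label{sec:density}

A \emph{seed} $\omega$ consists of the Brownian motions $Z,G$ and an independent uniformly random time in each stage. Given $x$, run \textsc{Erase} with this seed. Let $\Lambda^{(i)}$ be the projection in use at the random time of stage $i$, and let $\Lambda^{(0)}=I$. Put
\[
\xi_i=\frac{Z_{t_i}-Z_{t_{i-1}}}{\sqrt\tau},\qquad v_i=\xi_i+\sqrt\tau\,x,\qquad\Sigma_i=\Lambda^{(i-1)}+d\,(I-\Lambda^{(i-1)}).
\]
Writing $\phi_\Sigma$ for the density of $N(0,\Sigma)$, we define
\begin{equation}\label{eq:q}
q_\omega(x)=\phi_{I/T}\big(x-\theta_T/T\big)\prod_{i=1}^L\frac{\phi_{\Sigma_i}(v_i)}{\phi_I(\xi_i)} .
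\end{equation}
So each increment of $\theta$ is predicted by a Gaussian that is stretched along a recently erased plane.

\begin{lemma}[Log loss of $q_\omega$]\label{lem:loss}
For any vectors $a_j$, we have $\E_\omega\int q_\omega=1$. Under our standing assumptions and for large $d$,
\[
\E_{X\sim\mu,\,\omega}[-\log q_\omega(X)]\le\Ent\big(X+Z/\sqrt T\big)+CT^{4/3}\tau^{1/6}d .
\]
\end{lemma}

\begin{proof}
Condition on $G$, on the random times, and on the Brownian bridges of $Z$ within the stages. These are independent of the $\xi_i$. Now $\theta_T$ is a function of $v$, and $\Sigma_i$ is a function of $v_{<i}$. Changing variables from $\xi$ to $v$ turns $\E\int q_\omega$ into
\[
\iint\phi_{I/T}(x-\theta_T/T)\prod_i\phi_{\Sigma_i}(v_i)\,dx\,dv=1 .
\]
For the second claim, the first factor of \eqref{eq:q} contributes $\frac d2\log(2\pi e/T)$. Since $\xi_i$ is independent of $(X,\Sigma_i)$, the $i$-th ratio contributes
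\[
\tfrac12\E\big[\tau X^\top\Sigma_i^{-1}X+\tr\Sigma_i^{-1}-d+\log\det\Sigma_i\big]\le\tfrac\tau2\E|\Lambda^{(i-1)}X|^2+O(\log d).
\]
As $\Lambda_t$ is $\cF_t$-measurable, $\|\Lambda_tX\|^2\le M(t)+\|u_t\|^2$. So the ratios together contribute at most
\[
\frac d2\Big(\tau+\int_0^TM(t)\,dt+\int_0^T\|u_t\|^2dt\Big)+o(d).
\]
Apply \eqref{eq:immse} and Theorem~\ref{thm:drift}.
\end{proof}

It remains to remove the added noise. We need a bound that holds for non-smooth densities.

\begin{lemma}[Small noise adds little entropy]\label{lem:smooth}
Let $X$ be $B$-regular, $\sigma\in(0,1)$ and $T\ge\sigma^{-2}$. Then
\[
\Ent\big(X+Z/\sqrt T\big)\le\Ent(X)+\Big(C\sigma^{1/8}+\frac B{T\sigma^2}+o(1)\Big)d .
\]
\end{lemma}

\begin{proof}
We use the following consequence of data processing, for independent $Y_1,Y_2,Y_3$:
\begin{equation}\label{eq:sub}
\Ent(Y_1+Y_2+Y_3)-\Ent(Y_1+Y_2)\le\Ent(Y_2+Y_3)-\Ent(Y_2).
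\end{equation}
Let $\Sigma=\Cov X$ and $Y=\Sigma^{-1/2}(X-\E X)$. We first prove that $\Delta(\sigma):=\Ent(Y+\sigma Z)-\Ent(Y)$ is at most $C\sigma^{1/8}d$.

\emph{Step 1: coupling a sum with a Gaussian.} We follow the martingale embedding method of \cite{EMZ20}. Let $\bar Y$ be $k^{-1/2}$ times the sum of $k$ independent copies of $Y$. By (F3), each copy can be written as $\int_0^\infty A_t\,dV_t$. Let $\widehat\Gamma_t$ be the average of the $k$ copies of $A_t^2$, and let $\Gamma_t=\E A_t^2$. Then $\bar Y=\int\widehat\Gamma_t^{1/2}d\widehat V_t$ for a Brownian motion $\widehat V$, and $Z=\int\Gamma_t^{1/2}d\widehat V_t$ is a standard Gaussian. The Powers--St\o rmer inequality bounds $|\widehat\Gamma_t^{1/2}-\Gamma_t^{1/2}|^2$ by the trace norm of $\widehat\Gamma_t-\Gamma_t$. The expected trace norm is at most $Cd$ by (F4), and at most $d/(t^2\sqrt k)$ because $A_t\preceq I/t$. Integrating over $t$ gives $\|Z-\bar Y\|\le Ck^{-1/8}$.

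\emph{Step 2: halving the noise.} Take $(\bar Y,Z)$ independent of $Y$, and let $Z'$ be a further standard Gaussian. A convex combination of copies of $Y$ has entropy at most $\Ent(Y)$, since $-\log$ of the density of $Y$ is convex \cite{CZ94}. So $\Ent(Y+\sigma\bar Y)\le\Ent(Y)+d\log(1+\sigma\sqrt k)$. By \eqref{eq:sub}, the vector $Y'=Y+\sigma\bar Y+\frac\sigma2Z'$ satisfies
\[
\Ent(Y')\le\Ent(Y)+d\sigma\sqrt k+\Delta(\sigma/2).
\]
Let $e^{-\chi}$ be the density of $Y'$. Because of the Gaussian summand, $\nabla^2\chi\preceq4\sigma^{-2}I$ and $\|\nabla\chi(Y')\|\le2/\sigma$. As in \cite{PW16}, Taylor's formula gives
\[
\Ent(Y+\sigma Z)\le\Ent\big(Y'+\sigma(Z-\bar Y)\big)\le\E\,\chi\big(Y'+\sigma(Z-\bar Y)\big)\le\Ent(Y')+Ck^{-1/8}d .
\]
With $k=\lceil1/\sigma\rceil$ we get $\Delta(\sigma)\le\Delta(\sigma/2)+C\sigma^{1/8}d$. Lower semicontinuity of the relative entropy to a Gaussian gives $\limsup_{\sigma\to0}\Delta(\sigma)\le0$. Summing the geometric series proves the bound on $\Delta$.

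\emph{Step 3: returning to $X$.} Let $Z''\sim N(0,(T\Sigma)^{-1})$ be independent of $Y$ and $Z$. The entropy increase in the statement equals $\Ent(Y+Z'')-\Ent(Y)$. By \eqref{eq:sub}, this is at most
\[
\Ent(Y+\sigma Z+Z'')-\Ent(Y)\le\Delta(\sigma)+\frac12\sum_i\log\Big(1+\frac1{T\sigma^2\lambda_i}\Big).
\]
The logarithm is at most $B/(T\sigma^2)$ when $\lambda_i\ge1/B$, and at most $2\log(1/\lambda_i)$ otherwise. Regularity completes the proof.
\end{proof}

\section{Finding a Regular Position}\label{sec:position}

\begin{lemma}[Guessing an affine map]\label{lem:position}
There is a polynomial time randomized procedure that takes samples from $\cD$ and either aborts or outputs an invertible affine map $\Psi$. For each admissible component $\mu$ and large $d$, the image of $\mu$ under $\Psi$ is $C\beta^2$-regular with probability at least $c\,d^{-2r}$.
\end{lemma}

The procedure draws two samples $y,y'$, aborts if they are equal, and otherwise tosses a fair coin to choose between types (a) and (b). Let $\mu$ have mean $m_0$ and covariance $\Sigma$, and put $s^2=\tr\Sigma$. Call the pair \emph{good} if $|y-y'|\ge s$ and both points are within $C_0s$ of $m_0$. By (F1) and the inequalities of Paley--Zygmund and Markov, a pair from $\mu$ is good with probability at least $c$, for a suitable universal $C_0\ge1$. So a pair from $\cD$ is good with probability at least $c\pi^2$. We assume from now on that the pair is good.

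\begin{proof}[Proof of Lemma~\ref{lem:position} for type (a)]
Take $\Psi(x)=\sqrt d\,(x-y)/(2C_0\sqrt\beta\,|y-y'|)$. The eigenvalues of $\Sigma$ lie in $[s^2/(\beta d),\beta s^2/d]$. Therefore $\E_\mu|\Psi(X)|^2\le d$, and the eigenvalues of $\Cov\Psi(X)$ lie in $[c/\beta^2,1]$.
\end{proof}

For type (b) we follow one random branch of a multifilter \cite{DKS18,DKLPP23}. Put $\pi_0=d^{-1/10}$ and $\ell=d^{1/9}$.

\begin{tcolorbox}
\begin{center}\textbf{Algorithm} \textsc{Whiten}\end{center}
Draw $d^{50}$ samples, and let $\mathcal A$ consist of those within distance $d^2|y-y'|$ of $y$. Repeat the following.
\begin{enumerate}
\item Let $a$ and $H$ be the mean and covariance of $\mathcal A$, and write $\bar x=H^{-1/2}(x-a)$. Abort if $\mathcal A$ is empty or $H$ is singular. If some $x\in\mathcal A$ has $|\bar x|>d^2$, delete it and redo this step.
\item Among the functions $Q(x)=\bar x^\top J\bar x$ with $J$ symmetric and $|J|=1$, find one of largest variance over $\mathcal A$. Let $p(t)$ be the fraction of $\mathcal A$ with $Q>t$.
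\item Suppose that, for $Q$ or for $-Q$, some $t$ has $d^{-8}\le p(t)\le\frac12$ and $p(t+\ell)\ge p(t)^2$. Then \emph{split}: restrict $\mathcal A$ to $\{Q>t\}$ with probability $p(t)^2$, and to $\{Q\le t+\ell\}$ otherwise. If there is no such $t$, output $\Psi(x)=\bar x/\sqrt2$.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Lemma~\ref{lem:position} for type (b)]
Step 2 is an eigenvector computation. Each split removes at least a $d^{-16}$ fraction of $\mathcal A$, so there are at most $d^{17}$ splits.

Regard each sample as drawn from $\mu$ with probability $\pi_0$, and let $\mathcal I$ be the set of these \emph{inliers}. With probability $1-o(1)$ the following three statements hold, by Chernoff's bound, (F1) and uniform convergence for a class of VC-dimension $O(d^2)$:
\begin{itemize}
\item $|\mathcal I|\ge\pi_0d^{50}/2$;
\item every inlier satisfies $|\Sigma^{-1/2}(x-m_0)|\le d$;
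\item every event that a quadratic polynomial lies in an interval has the same probability under $\mathcal I$ and under $\mu$, up to $d^{-20}$.
\end{itemize}
In particular, $\mathcal I\subseteq\mathcal A$ at the start.

\emph{One branch keeps almost all inliers.} Suppose that $\mathcal A$ contains all but a $2d^{-3}$ fraction of $\mathcal I$. For an affine function $\varphi$, (F1) and Paley--Zygmund show that $\varphi^2\ge\frac12\E_\mu\varphi^2$ on a constant fraction of $\mathcal I$, and hence on a $c\pi_0$ fraction of $\mathcal A$. So $H$ is nonsingular, and
\begin{equation}\label{eq:upper}
\E_\mu\,\bar x\bar x^\top\preceq(C/\pi_0)\,I .
\end{equation}
Every inlier then has $|\bar x|\le Cd/\sqrt{\pi_0}$, so step 1 deletes none of them. By (F2) and \eqref{eq:upper}, every $Q=\bar x^\top J\bar x$ with $|J|=1$ has $\Var_\mu Q\le C\pi_0^{-2}\log d$. By (F1) with a large constant exponent, all but a $2d^{-20}$ fraction of $\mathcal I$ has $|Q-\E_\mu Q|\le\ell/2$. In a split, one of the two parts contains this whole interval of values. Always choosing such a part preserves our supposition through all the splits.

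Each part of a split is chosen with probability at least the square of its relative size. The product of these relative sizes along the branch is at least $\pi_0/4$. So the branch is followed with probability at least $\pi_0^2/16$.

\emph{The output of that branch.} At termination, let $t_0$ be a median of $Q$ over $\mathcal A$. Since no split is possible, $p(t_0+j\ell)\le\max(d^{-8},2^{-2^j})$ for all integers $j\ge0$, and similarly for the lower tail. As $|Q|\le d^4$ on $\mathcal A$, the variance of $Q$ is at most $C\ell^2$. By maximality, this holds for every symmetric $J$ with $|J|=1$. The mean of $\bar x^\top J\bar x$ over $\mathcal A$ is $\tr J$, and on a $\pi_0/4$ fraction of $\mathcal A$ its value is within $\ell$ of its mean under $\mu$. So the two means differ by at most $C\ell/\sqrt{\pi_0}$, which gives
\[
|\E_\mu\,\bar x\bar x^\top-I|^2\le C\ell^2/\pi_0\le d^{1/3}.
\]
Consequently $\E_\mu|\bar x|^2\le2d$. By interlacing, at most $4d^{1/3}+1$ eigenvalues of $\Cov_\mu\bar x$ lie outside $[\frac12,\frac32]$. They are at most $C/\pi_0$ by \eqref{eq:upper}. They are at least $c\,d^{-5}e^{-\sqrt d}$, because the initial ball gives $\|H\|_\op\le Cd^4s^2\le Cd^5\|\Sigma\|_\op$. So both sums in the definition of $4$-regularity are $O(d^{5/6})$. The total success probability is at least $c\pi_0^4\ge cd^{-2r}$.
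\end{proof}

\section{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Let $B=C\beta^2$ be as in Lemma~\ref{lem:position}. Choose $\sigma$, then $T$, then $\tau$, so that each of the terms $C\sigma^{1/8}$, $B/(T\sigma^2)$ and $CT^{4/3}\tau^{1/6}$ in Lemmas~\ref{lem:loss} and \ref{lem:smooth} is at most $\eps\gamma/32$. This is possible with $1/\tau=\mathrm{poly}(\beta/(\eps\gamma))$.

A \emph{trial} draws $\Psi$ from Lemma~\ref{lem:position}, runs \textsc{Train} on the image of $\cD$, draws a seed $\omega$, and returns the function $x\mapsto|\det\Psi|\,q_\omega(\Psi(x))$. An aborted trial returns zero. We run $d^{2r+1}$ independent trials, and let $q$ be $e^{-\eps d/4}$ times their average. The running time is $d^{O(K)}$, as claimed. By Lemma~\ref{lem:loss} and Markov's inequality, $\int q\le1$ with probability at least $1-e^{-\eps d/4}$.

Fix an admissible $\mu$. Consider a trial in which the image of $\mu$ is $B$-regular and training succeeds. Ratios of densities are invariant under affine maps, so we work in the new coordinates. Lemmas~\ref{lem:loss} and \ref{lem:smooth} give
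\[
\E_{X\sim\mu,\,\omega}\log\frac{f(X)}{q_\omega(X)}\le\frac{\eps\gamma d}8 .
\]
The negative part of the logarithm has expectation at most $\E[q_\omega(X)/f(X)]\le1$. So the logarithm exceeds $\eps d/2$ with probability at most $\gamma/2$. For at least half of the seeds, therefore, $\mu\{q_\omega\ge e^{-\eps d/2}f\}\ge1-\gamma$.

By Lemmas~\ref{lem:train} and \ref{lem:position}, each trial has this property with probability at least $cd^{-2r}$. Some trial has it except with probability $e^{-cd}$. In that case $q\ge d^{-2r-1}e^{-3\eps d/4}f\ge e^{-\eps d}f$ on a set of $\mu$-measure at least $1-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:density} with $\eps'=\eps/2$ and $\gamma'=\gamma/6$. There are at most $d^r$ terms in $\nu$, so its conclusion holds for all of them with probability $1-e^{-\Omega(d)}$.

Put $\eta=d^{-r-1}$ and draw $d^{2r+3}$ fresh samples. Let $\hat t$ be the largest number such that $q\ge\hat t$ on at least a $\delta+\eta$ fraction of them, and output $S=\{q\ge\hat t\}$. (If $\delta+\eta>1$, there is no competing set, and we output $\R^d$.) By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2e^{-2d}$ the empirical measure of every set $\{q\ge t\}$ is within $\eta$ of its $\cD$-measure. Then $\cD(S)\ge\delta$, and $\vol(S)\le1/\hat t$ because $\int q\le1$.

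Let $f_j$ be the density of $\mu_j$, let $f=\sum_j\pi_jf_j$, and let $|\nu|=\nu(\R^d)\ge d^{-r}$. Since $\E_{\mu_j}[f/f_j]\le1$, we have $\mu_j\{f_j<\gamma'f\}\le\gamma'$. Hence
\[
\nu\{q<\gamma'e^{-\eps'd}f\}\le2\gamma'|\nu| .
\]
Let $C$ be a competing set of finite volume $v$. The part of $C$ on which $f<\gamma'|\nu|/v$ has $\nu$-measure at most $\gamma'|\nu|$. So for $t^*=\gamma'^2|\nu|e^{-\eps'd}/v$,
\[
\cD\{q\ge t^*\}\ge\nu(C)-3\gamma'|\nu|\ge\delta+\gamma|\nu|/2\ge\delta+2\eta .
\]
This implies $\hat t\ge t^*$. Therefore $\vol(S)\le\gamma'^{-2}d^re^{\eps d/2}v\le(1+\eps)^dv$ for large $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Treat the components of weight below $d^{-r-1}$ in the first case, or below $d^{-1/10}$ in the second, as outliers. Their total mass is $o(1)$. Apply Theorem~\ref{thm:main} with $r+1$ and $\gamma/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conformal}]
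Learn $q$ as in the proof of Theorem~\ref{thm:main}, and hold out $n'=d^{2r+3}$ further examples. Let $\hat t$ be the $\lceil\delta(n'+1)\rceil$-th largest value of $q$ on them, or $0$ if this index exceeds $n'$. Output $\{q\ge\hat t\}$. Given the data and randomness used for learning $q$, the held-out examples and the test point are exchangeable, which gives coverage $\delta$. Since $\lceil\delta(n'+1)\rceil\le(\delta+\eta)n'$, this set is contained in the one constructed for Theorem~\ref{thm:main}.
\end{proof}

\end{document}
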